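# The Number of Fluctuations of a General Approximation Method with a Non-Lipschitzian Operator in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal method of Tian and Huang minimizes a lower semicontinuous convex function and selects a minimizer by means of a Lipschitzian, strongly monotone operator $F$. On bounded convex sets, we replace the Lipschitz condition by continuity and a bound $\|Fx-Fy\|\le\omega(\|x-y\|)$, where $\omega(\sqrt{\cdot})^2$ is concave. We estimate the largest number $\mathcal N(\varepsilon)$ of $\varepsilon$-fluctuations of the iterates, over all Hilbert spaces and all objective functions. Suppose that $\omega(t)/t\to\infty$ as $t\to0$ and that the parameters are regular, with steps of order $n^{-s}$, $0<s<1$. Then $\log\mathcal N(\varepsilon)$ lies asymptotically between $\pi/2$ and $\pi$ times an explicit integral of $\omega(t)/t^2$, and both constants are attained. For steps of order $1/n$ the same bounds hold with $3\pi$ in place of $\pi$. Thus the worst case is exponential for bounded operators, stretched exponential for Hölder operators, and polynomial only for Lipschitzian moduli. The lower bounds come from finite-dimensional split feasibility problems and apply to every method that selects the same solution and depends continuously on the data.

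## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. An operator $F:C\to H$ is called $\eta$-strongly monotone when $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ on $C$. For a convex, lower semicontinuous $h:C\to\mathbb R$, we write $S$ for the set of solutions of
$$\min_{x\in C}h(x).\tag{1}$$

In 2014, building on the viscosity method of Moudafi [1] and the hybrid steepest descent method of Yamada [2], Tian and Huang [3] studied the scheme
$$\begin{aligned}&u_n\in C,\qquad h(y)-h(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\&x_{n+1}=\alpha_n\gamma f(x_n)+\big((1-\beta_n)I-\alpha_n\mu F\big)u_n+\beta_nx_n.\end{aligned}\tag{2}$$
For a Lipschitzian, strongly monotone $F$, a $\rho$-contraction $f$, and suitable parameters, they obtained strong convergence to the point $z\in S$ characterized by
$$\langle Gz,x-z\rangle\ge0\quad\forall x\in S,\qquad G=\mu F-\gamma f.\tag{3}$$

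No rate of convergence can be uniform in $h$, because multiplying $h$ by a small constant may delay the iteration as long as we please. One can still ask how often the iterates move. A sequence has $N$ *$\varepsilon$-fluctuations* if there are indices
$$n_1<n_1'\le n_2<n_2'\le\dots\le n_N<n_N'\quad\text{with}\quad\|x_{n_k'}-x_{n_k}\|\ge\varepsilon.\tag{4}$$
A bound on $N$ yields a rate of metastability, but not conversely [4].

In 1996, Jones, Ostrovskii, and Rosenblatt [5] proved an inequality that gives $N=O(\varepsilon^{-2})$ for linear ergodic averages. Körnlein [6] obtained rates of metastability for the hybrid steepest descent method, and Kohlenbach and Pinto [7] did so for viscosity methods. In 2026, Feischl and Niederkofler [8] extended the relaxed quasi-orthogonality of [9] to nested Galerkin approximations of strongly monotone nonlinear equations, which bounds their fluctuations polynomially. The operators in all these applications are Lipschitzian.

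Here we ask what the Lipschitz condition is needed for. Let $C$ have diameter at most $R$. Let $F$ be continuous, with $\|Fx-Fy\|\le\omega(\|x-y\|)$ for a modulus $\omega$ in the sense of Definition 1. Assume that $m=\mu\eta-\gamma\rho>0$, and put
$$J(\varepsilon)=\frac\mu m\int_{\varepsilon/\sqrt2}^R\frac{\omega(t)}{t^2}\,dt.\tag{5}$$
Let $\mathcal N(\varepsilon)$ be the largest number of $\varepsilon$-fluctuations of (2) over all such problems, normalized as in Section 3. Suppose that $\omega(t)/t\to\infty$ as $t\to0$. For regular parameters with $\alpha_n$ of order $n^{-s}$, $0<s<1$, we prove that
$$\Big(\frac\pi2-o(1)\Big)J(\varepsilon)\le\log\mathcal N(\varepsilon)\le\big(\pi+o(1)\big)J(\varepsilon).\tag{6}$$
For $s=1$ we obtain (6) with $3\pi$ on the right.

For $s<1$, neither constant in (6) can be improved. The upper one is exact for log-Lipschitzian operators, and the lower one is exact for $\omega\equiv L$. In the latter case no quantitative continuity is assumed at all, yet there is a dimension-free bound, namely
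$$\mathcal N(\varepsilon)=\exp\Big(\big(1+o(1)\big)\frac{\pi\mu L}{\sqrt2\,m\,\varepsilon}\Big).\tag{7}$$

The proof begins by separating earlier from later iterates with affine functionals. Separation also underlies [8], and its logarithmic cost is classical for triangular truncation [10] and for margins of threshold functions [11]. Our main step turns separation into a differential inequality for mean square increments as a function of the logarithm of the lag. The matching examples superpose screw lines, in the sense of von Neumann and Schoenberg [12], chosen so that this inequality is nearly an equality. In Section 4 we apply the results to the split feasibility problem.

## 2. Preliminaries

We first collect the tools needed in Section 3.

**Definition 1.** A *modulus* is a continuous, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, not identically zero, such that $\Omega(y)=\omega(\sqrt y)^2$ is concave. We allow $\omega(0)>0$. A modulus is

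(i) *non-Lipschitzian* if $\omega(t)/t\to\infty$ as $t\to0$;

(ii) *almost linear* if $\omega(\lambda t)/\omega(t)\to\lambda$ as $t\to0$, for every $\lambda>1$.

By concavity, $\omega(t)/t$ is positive and nonincreasing. Hence a modulus that fails (i) satisfies $\omega(t)=O(t)$. For a fixed $R>0$ we put
$$W(x)=\int_x^R\frac{\omega(t)}{t^2}\,dt,\qquad W_*(x)=2\int_x^R\Big(1-\frac xt\Big)\frac{\omega(t)}{t^2}\,dt.$$

**Lemma 2.** *As $x\to0$, the following hold.*

(i) *$W(x/\lambda)\le\lambda W(x)+O(1)$ for each $\lambda>1$.*

(ii) *If $\omega$ is non-Lipschitzian, then $\log(1/x)=o(W(x))$.*

(iii) *$W_*(x)\ge W(x)-O(1)$. If $\omega$ is almost linear, then $W_*(x)\sim2W(x)$.*

*Proof.* Part (i) follows from the substitution $t\mapsto t/\lambda$, and (ii) is immediate. Since $(1-2x/t)(\omega(t)-\omega(2x))\ge0$,
$$W_*(x)-W(x)\ge\omega(2x)\int_x^R\Big(1-\frac{2x}t\Big)\frac{dt}{t^2}\ge-\frac{\omega(2x)}R.$$
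Monotonicity of $\omega(t)/t$ gives $0\le2W(x)-W_*(x)\le2\omega(x)/x$. It also gives $W(x)\ge\omega(\lambda x)(\lambda x)^{-1}\log\lambda$ for $1<\lambda\le R/x$. If $\omega$ is almost linear, it follows that $\omega(x)/x=o(W(x))$. ∎

**Lemma 3** (see [13]). *Let $h:C\to\mathbb R$ be convex and lower semicontinuous, and let $G:C\to H$ be continuous and $m$-strongly monotone with $m>0$. Then exactly one $z\in C$ satisfies $h(v)-h(z)+\langle Gz,v-z\rangle\ge0$ for all $v\in C$.*

This point is the value at $0$ of the resolvent, with parameter $1/m$, of the monotone bifunction $h(y)-h(x)+\langle Gx-mx,y-x\rangle$; compare [3, Lemmas 4 and 5].

**Lemma 4** (see [14]). *If $0\le a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n$ for large $n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$, and $\limsup\delta_n\le0$, then $a_n\to0$.*

For $0<\sigma<1$ there is a positive random variable $V$ with $\mathbb Ee^{-\lambda V}=1/(1+\lambda^\sigma)$ for $\lambda\ge0$. Its law is the Mittag-Leffler distribution [15], which we use as a smoothing kernel.

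**Lemma 5.** *Put $k_\sigma=\sigma^{-1}\tan(\pi\sigma/2)$ and $\chi(x)=x\frac d{dx}\mathbb E(1-\cos xV)$. Then $\chi$ is continuous and bounded on $(0,\infty)$, and for $x>0$,*
$$0\le\mathbb E\sin xV\le k_\sigma\chi(x),\qquad\mathbb P(V<x)\le3x^\sigma,\qquad\mathbb E\min\{1,xV\}\le2x^\sigma.\tag{8}$$

*Proof.* Let $\vartheta=\pi\sigma/2$, $y=x^\sigma$, $\zeta=ye^{-i\vartheta}$, and $\Delta=|1+\zeta|^2=1+2y\cos\vartheta+y^2$. By analytic continuation, $\mathbb Ee^{ixV}=1/(1+\zeta)$. Thus $\mathbb E\sin xV=y\sin\vartheta/\Delta$ and
$$\chi(x)=\sigma\operatorname{Re}\frac\zeta{(1+\zeta)^2}=\frac{\sigma y\big((1+y^2)\cos\vartheta+2y\big)}{\Delta^2}\ge\frac{\sigma y\cos\vartheta}\Delta.$$
The last two estimates in (8) follow from $\mathbf 1_{\{V<x\}}\le e^{1-V/x}$ and $\min\{1,xV\}\le2(1-e^{-xV})$. ∎

## 3. Main Results

Fix a modulus $\omega$ and numbers $\mu,\eta,R>0$ and $\gamma,\rho\ge0$ with $m=\mu\eta-\gamma\rho>0$. Fix also $M\ge mR+\mu\omega(R)$. We call a problem $(H,C,h,F,f,x_1)$ *admissible* if:

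- **(H1)** $\operatorname{diam}C\le R$, $x_1\in C$, and $h:C\to\mathbb R$ is convex and lower semicontinuous;
- **(H2)** $F:C\to H$ is continuous and $\eta$-strongly monotone, and $\|Fx-Fy\|\le\omega(\|x-y\|)$ on $C$;
- **(H3)** $f:H\to H$ is $\rho$-Lipschitzian, and $G=\mu F-\gamma f$ satisfies $\|Gx\|\le M$ on $C$.

Then $S\ne\emptyset$ and $G$ is $m$-strongly monotone. We normalize $\min_Ch=0$. When $\omega(t)=Lt^\nu$ with $0\le\nu<1$, condition (H2) by itself forces $C$ to be bounded.

We also fix the parameter sequences in (2), and put $\tau_n=\alpha_n/((1-\beta_n)r_n)$. We assume that, for some $K\ge1$ and $s\in(0,1]$:

- **(C1)** $K^{-1}\le n^s\alpha_n\le K$, $\ 0\le\beta_n\le1-K^{-1}$, and $K^{-1}\le r_n\le K$;
- **(C2)** if $s<1$, then $0\le\tau_n-\tau_{n+1}\le K\tau_n/n$.

These conditions hold, for instance, when $\alpha_n=\alpha n^{-s}$ and $\beta_n\in[0,1)$ and $r_n>0$ are constant.

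Let $\mathcal N(\varepsilon)$ be the supremum, over all admissible problems, of the number of $\varepsilon$-fluctuations of (2). The letter $c$ denotes constants that may change from line to line. They depend only on the fixed quantities and on auxiliary constants such as $\delta$, and never on the problem, on $n$, or on $\varepsilon$.

Three propositions prepare the main theorem. The first uses standard arguments.

**Proposition 6.** *For every admissible problem, $\operatorname{dist}(x_n,C)\le c$. For $v\in C$ and $0\le\theta\le2m$,*
$$\begin{aligned}\|x_{n+1}-v\|^2\le{}&(1-\theta\alpha_n)\|x_n-v\|^2+c\alpha_n^2\\&+\alpha_n\Big[2\langle Gu_n,v-u_n\rangle+\theta\|u_n-v\|^2+\frac2{\tau_n}\big(h(v)-h(u_n)\big)\Big].\end{aligned}\tag{9}$$
*Moreover, $\{x_n\}$ converges strongly to the solution of (3).*

*Proof.* Write $x_{n+1}=y_n-\alpha_ng_n$, where
$$y_n=\beta_nx_n+(1-\beta_n)u_n,\qquad g_n=Gu_n+\gamma\big(f(u_n)-f(x_n)\big).$$
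Then
$$\operatorname{dist}(x_{n+1},C)\le(\beta_n+\alpha_n\gamma\rho)\operatorname{dist}(x_n,C)+\alpha_n(M+\gamma\rho R).$$
By (C1), $\operatorname{dist}(x_n,C)\le c$ and $\|g_n\|\le c$.

The first line of (2) and convexity of the squared norm give
$$\|y_n-v\|^2\le\|x_n-v\|^2-K^{-1}\|x_n-u_n\|^2+\frac{2\alpha_n}{\tau_n}\big(h(v)-h(u_n)\big).$$
Both $\langle g_n,v-y_n\rangle-\langle Gu_n,v-u_n\rangle$ and $\|x_n-v\|^2-\|u_n-v\|^2$ are at most $c\|x_n-u_n\|$. Expanding $\|y_n-\alpha_ng_n-v\|^2$ and using $c\alpha_nt-K^{-1}t^2\le c'\alpha_n^2$, we obtain (9).

Let $z$ solve (3); it exists by Lemma 3 applied on $S$. Taking $v=z$ and $\theta=2m$ in (9), we get
$$\|x_{n+1}-z\|^2\le(1-2m\alpha_n)\|x_n-z\|^2+2\alpha_n\delta_n+c\alpha_n^2,$$
where $\delta_n=\langle Gz,z-u_n\rangle-h(u_n)/\tau_n$. Suppose that $\delta_n\ge\delta>0$ along a subsequence. Then $h(u_n)\to0$ along it, and a weak cluster point $u$ satisfies $u\in S$ and $\langle Gz,z-u\rangle\ge\delta$. This contradicts (3), so Lemma 4 applies. ∎

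The second proposition is the counting principle behind all our upper bounds.

**Proposition 7.** *Let $m_0,\delta>0$, $K_0\ge R$, and $0<a\le\min\{1/2,R^2\}$. Suppose that vectors $z_k,w_k\in H$, $1\le k\le N$, and numbers $d_{jk}=d_{kj}$ satisfy $\|w_k\|\le K_0$ and*
$$a+\|z_j-z_k\|^2\le d_{jk}\le K_0^2,\qquad\|w_j-w_k\|\le\mu\omega\big(\sqrt{d_{jk}}\big)+K_0\sqrt{d_{jk}}\qquad(j\ne k),\tag{10}$$
$$\langle w_k,z_l-z_j\rangle\ge m_0d_{jk}\qquad(j<k<l).\tag{11}$$
*Then*
$$\log N\le(\pi+\delta)\frac\mu{m_0}W(\sqrt a)+c\log\frac1a,\tag{12}$$
*where $c$ depends only on $\omega,\mu,R,m_0,K_0,\delta$. If $\omega(0)>0$, then $\pi$ may be replaced by $\pi/2$.*

*Proof.* We may assume that $\delta<1$. It suffices to obtain (12) with a leading constant that tends to the required one as $\delta\to0$. Define a modulus $\tilde\omega$ by
$$\tilde\omega(t)^2=(1+\delta)\mu^2\omega(t)^2+(1+\delta^{-1})K_0^2t^2,$$
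and put $d_{kk}=a$. Then $\|w_j-w_k\|\le\tilde\omega(\sqrt{d_{jk}})$ for all $j,k$.

*Step 1: averaging over positions.* For $y\in\mathbb R$, let $[y]\in\{1,\dots,N\}$ be congruent to $\lceil y\rceil$ modulo $N$. Let $\operatorname{Av}$ denote the mean over $y\in(0,N]$. For $u>0$ put
$$\begin{aligned}P_z(u)&=\operatorname{Av}\|z_{[y]}-z_{[y-u]}\|^2,&d(u)&=\operatorname{Av}d_{[y-u][y]},\\P_w(u)&=\operatorname{Av}\|w_{[y]}-w_{[y-u]}\|^2,&A(u)&=\operatorname{Av}\langle w_{[y]},z_{[y+u]}-z_{[y-u]}\rangle.\end{aligned}$$
If $u\ge1$ and $u<y\le N-u$, then $[y-u]<[y]<[y+u]$. Hence (11) gives
$$A(u)\ge m_0d(u)-c\big(\mathbf 1_{\{u<1\}}+\min\{1,u/N\}\big).\tag{13}$$

Let $\hat z_n,\hat w_n$ be the Fourier coefficients of the periodic functions $z_{[y]},w_{[y]}$, in the complexification of $H$. Put $\xi_n=2\pi n/N$. By Parseval's identity,
$$\begin{gathered}P_z(u)=4\sum_{n\ge1}\|\hat z_n\|^2(1-\cos u\xi_n),\qquad P_w(u)=4\sum_{n\ge1}\|\hat w_n\|^2(1-\cos u\xi_n),\\A(u)=4\sum_{n\ge1}A_n\sin u\xi_n,\qquad|A_n|\le\|\hat z_n\|\,\|\hat w_n\|.\end{gathered}\tag{14}$$

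*Step 2: averaging over lags.* Choose $\sigma$ so small that $k_\sigma\le(1+\delta)\pi/2$, and take $V$ as in Lemma 5. Define
$$X(t)=a+\mathbb EP_z(e^tV),\qquad Y(t)=\mathbb EP_w(e^tV),\qquad D(t)=\mathbb E\,d(e^tV).$$
The function $D$ is continuous. By (10) and Jensen's inequality,
$$X\le D\le K_0^2,\qquad\sqrt Y\le\tilde\omega(\sqrt D).$$
Since $\chi$ is bounded, we may differentiate termwise:
$$X'(t)=4\sum_{n\ge1}\|\hat z_n\|^2\chi(e^t\xi_n)\ge0,\qquad Y'(t)=4\sum_{n\ge1}\|\hat w_n\|^2\chi(e^t\xi_n)\ge0.$$
From (8), (14), and the Cauchy–Schwarz inequality, $\mathbb EA(e^tV)\le k_\sigma\sqrt{X'(t)Y'(t)}$.

By (8), the expected error in (13) at $u=e^tV$ is at most $c(e^{-\sigma t}+(e^t/N)^\sigma)$. With a suitable $t_0=c\log(1/a)$ and $t_1=\log N-t_0$, this error is at most $\delta m_0a$ on $[t_0,t_1]$. If $t_1\le t_0$, then (12) already holds. Otherwise, since $a\le D$,
$$(1-\delta)m_0D(t)\le k_\sigma\sqrt{X'(t)Y'(t)}\qquad(t_0\le t\le t_1).\tag{15}$$
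In particular, some $\hat w_n$ with $n\ge1$ is nonzero, and so $Y>0$.

*Step 3: integration.* Put $Z(t)=\min_{[t,t_1]}D$. This function is continuous and nondecreasing. Since $X$ and $Y$ are nondecreasing, $X\le Z\le D$ and $\sqrt Y\le\tilde\omega(\sqrt Z)$. By (15),
$$t_1-t_0\le\frac{(1+\delta)\pi}{2(1-\delta)m_0}\,\Gamma,\qquad\Gamma=\int_{t_0}^{t_1}\frac{\sqrt{X'Y'}}Z\,dt.\tag{16}$$
The arithmetic–geometric mean inequality gives
$$\Gamma\le\int_{t_0}^{t_1}\frac{\sqrt Y}{2Z^{3/2}}\,dX+\int_{t_0}^{t_1}\frac{d\sqrt Y}{\sqrt Z}.$$

Let $\widetilde W=\int_{\sqrt a}^{K_0}\tilde\omega(r)r^{-2}dr$. Because $\tilde\omega(r)/r^3$ decreases, $\sqrt Y\,Z^{-3/2}\le\tilde\omega(\sqrt X)X^{-3/2}$. So the first integral is at most $\widetilde W$. With $\zeta=\sqrt{Z(t_1)}$, integration by parts bounds the second by
$$\frac{\tilde\omega(\zeta)}\zeta+\int_{\sqrt a}^\zeta\frac{\tilde\omega(r)}{r^2}\,dr\le\widetilde W+\frac{\tilde\omega(K_0)}{K_0}.$$
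Since $\widetilde W\le(1+\delta)\mu W(\sqrt a)+c\log(1/a)$, inequality (16) proves (12).

Finally, let $\omega(0)>0$. Choose $r>0$ with $\tilde\omega(r)\le(1+\delta)\mu\omega(0)$. The Cauchy–Schwarz inequality bounds the part of $\Gamma$ on which $Z\le r^2$ by
$$\Big(\int_{t_0}^{t_1}\frac{dX}{X^2}\Big)^{1/2}\tilde\omega(r)\le\frac{\tilde\omega(r)}{\sqrt a},$$
and the remaining part by $r^{-2}K_0\tilde\omega(K_0)$. As $\omega(0)/\sqrt a\le W(\sqrt a)+\omega(0)/R$, we get $\Gamma\le(1+\delta)\mu W(\sqrt a)+c$. Now (16) gives the constant $\pi/2$. ∎

The third proposition supplies the examples.

**Proposition 8.** *Let $\omega$ be non-Lipschitzian. Put $\Theta_-=\pi$ if $\omega$ is almost linear, and $\Theta_-=\pi/2$ otherwise. For each $\delta>0$ and all small $\varepsilon$, there are a finite-dimensional $H$, a polytope $C$ of diameter at most $R$, linear maps $F,f$ satisfying (H2) and (H3), and points $p_1,\dots,p_{2N}\in C$ such that*
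$$\langle Gp_j,p_l-p_j\rangle\ge0\quad(j<l),\qquad\|p_{2j}-p_{2j-1}\|>\varepsilon,\qquad\log N\ge(\Theta_--\delta)J(\varepsilon).\tag{17}$$

*Proof.* Again it suffices to obtain a constant that tends to $\Theta_-$ as $\delta\to0$. For $\delta\in(0,1)$, choose the following numbers independently of $\varepsilon$:

- $k=(1-\delta)^3\pi\mu/(2m)$;
- $\vartheta\in(0,\pi/2)$ with $(1+\delta)\sin\vartheta>1$, and $\kappa_0=(m/\mu)\tan\vartheta$;
- $R_0\in(0,R]$ with $(\eta+\kappa_0)t\le\delta\omega(t)$ for $0\le t\le R_0$;
- $D>0$ with $\int_{-D}^D(2\cosh t)^{-1}dt\ge(1-\delta)\pi/2$;
- $\lambda\in(0,1)$ with $e^{-\lambda D}\ge(1-\delta)(1+\lambda)$.

*Step 1: the scales.* Put $a=(1+\delta)^2\varepsilon^2/2$ and
$$\psi(y)=(1-a/y)\,\Omega(y)\qquad(y\ge a).$$
The function $\Omega$ is an infimum of affine functions with nonnegative coefficients. The product of each of them with $1-a/y$ is concave and nondecreasing on $[a,\infty)$. Hence $\psi$ is concave and nondecreasing. Moreover, since $\Omega(y)/y$ is nonincreasing,
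$$\psi(a)=0,\qquad\psi(a+y)\le\Omega(y)\quad(y\ge0).\tag{18}$$

Let $\kappa$ be the square root of the right derivative of $\psi$. It is nonincreasing, and $\kappa(a)=\omega(\sqrt a)/\sqrt a\to\infty$ as $\varepsilon\to0$. Put $b_0=R_0^2/2$ and
$$b=\sup\Big\{y\in[a,b_0]:\kappa(y)\ge\frac1{k\lambda}\Big\},\qquad t(y)=k\int_a^y\frac{\kappa(r)}r\,dr,\qquad T=t(b).$$
For small $\varepsilon$ we have $b>a$. The inverse function $y:[0,T]\to[a,b]$ is Lipschitzian, and $0\le y'\le\lambda y$ almost everywhere.

We next estimate $T$. Write $x=\sqrt a$ and $q(r)=r\omega'(r)/\omega(r)$, so that $0\le q\le1$ almost everywhere. Concavity of the square root gives
$$\kappa(r^2)=\frac{\omega(r)}r\sqrt{(1-q)\frac{x^2}{r^2}+q}\ \ge\ \frac{\omega(r)}r\Big((1-q)\frac xr+q\Big)=\frac d{dr}\Big[\Big(1-\frac xr\Big)\omega(r)\Big].$$
Multiplying by $2/r$ and integrating by parts, we obtain $\int_a^{b_0}\kappa(y)y^{-1}dy\ge W_*(x)-c$. Since $\kappa<1/(k\lambda)$ on $(b,b_0]$,
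$$T\ge kW_*(\sqrt a)-c\log(1/\varepsilon).$$
Set $N=\lfloor e^{T-2D}\rfloor$. By Lemma 2,
$$\log N\ge\Big(\frac{(1-\delta)^3}{1+\delta}\,\Theta_--o(1)\Big)J(\varepsilon).$$

*Step 2: the points and the operator.* Regard
$$H=L^2\big([a,b]\times(0,\infty),\ \tfrac12e^{-\xi}\,dy\,d\xi;\ \mathbb C\big)\oplus\mathbb C^N$$
as a real Hilbert space, and let $e_1,\dots,e_N$ be the standard basis of $\mathbb C^N$. For $1\le j\le N$ put
$$\varphi_j(y,\xi)=\exp\big(ij\xi e^{D-t(y)}\big),\qquad p_{2j-1}=\big(\varphi_j,\sqrt{a/2}\,e_j\big),\qquad p_{2j}=\big(\varphi_j,\sqrt{a/2}\,e^{2i\vartheta}e_j\big).$$
Let $C$ be the convex hull of these points. They all have norm $\sqrt{b/2}\le R_0/2$, so $\operatorname{diam}C\le R_0$. Also,
$$\|p_{2j}-p_{2j-1}\|=\sqrt{2a}\sin\vartheta>\varepsilon.$$
Define a bounded skew-adjoint operator $A$ and the maps $F,f$ by
$$A(\varphi,\zeta)=\big(i(1-\delta)\kappa(y)\varphi,\ i\kappa_0\zeta\big),\qquad F=\eta I+A,\qquad f=\rho I.$$
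Then $F$ is $\eta$-strongly monotone and $G=mI+\mu A$.

For $j<l$ write $t_*=D+\log(l-j)\in[D,T-D]$ and $v=e^{t_*-t(y)}$. Direct integration gives
$$\frac12\int_0^\infty|\varphi_j-\varphi_l|^2e^{-\xi}d\xi=\frac{v^2}{1+v^2},\qquad\operatorname{Re}\int_0^\infty i\varphi_j\overline{\varphi_l}\,e^{-\xi}d\xi=\frac v{1+v^2}.\tag{19}$$

*Step 3: the modulus.* Let $\varphi$ be the first component of $p-p'$, where $p,p'\in C$. Put $g(y)=\frac12\int_0^\infty|\varphi|^2e^{-\xi}d\xi$. By (19) and convexity, $0\le g\le1$. Since $\kappa^2$ is nonincreasing and $\int_a^bg=\|\varphi\|^2$, we get from (18)
$$\|\kappa\varphi\|^2=\int_a^b\kappa^2g\,dy\le\int_a^{a+\|\varphi\|^2}\kappa^2\,dy\le\omega(\|\varphi\|)^2.$$
Therefore
$$\|Fp-Fp'\|\le(\eta+\kappa_0)\|p-p'\|+(1-\delta)\omega(\|p-p'\|)\le\omega(\|p-p'\|).$$
Moreover, $\|Ap_j\|\le(1-\delta)\sqrt{\psi(b)/2}+\kappa_0R_0\le\omega(R_0)$. Hence $\|Gp\|\le M$ on $C$.

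*Step 4: the inequalities in (17).* For points of equal norm,
$$\langle Gp,p'-p\rangle=\mu\langle Ap,p'\rangle-\frac m2\|p-p'\|^2.\tag{20}$$
For $p=p_{2j-1}$ and $p'=p_{2j}$, this equals $\frac12\mu\kappa_0a\sin2\vartheta-ma\sin^2\vartheta=0$.

Now let $p\in\{p_{2j-1},p_{2j}\}$ and $p'\in\{p_{2l-1},p_{2l}\}$ with $j<l$. By (19), the identity $\kappa\,dy=k^{-1}y\,dt$, and the bound $y'\le\lambda y$,
$$\mu\langle Ap,p'\rangle=\frac{(1-\delta)\mu}{2k}\int_0^T\frac{y(t)\,dt}{2\cosh(t-t_*)}\ge\frac{(1-\delta)^2\pi\mu}{4k}\,e^{-\lambda D}y(t_*)\ge\frac m2(1+\lambda)y(t_*).$$
On the other hand,
$$\|p-p'\|^2=a+\int_a^b\frac{v^2\,dy}{1+v^2}\le y(t_*)+\lambda y(t_*)\int_0^\infty e^{-(2-\lambda)t}dt\le(1+\lambda)y(t_*).$$
So (20) is nonnegative.

Finally, replace $H$ by the real span of the $p_j$, and replace $A$ by its compression to this span. All the properties just proved are preserved. ∎

**Theorem 9.** *Let $\omega$ be a modulus, assume (C1) and (C2), and define $J$ by (5).*

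(i) *Put $\Theta_+=\pi$ if $s<1$, and $\Theta_+=3\pi$ if $s=1$. For every $\delta>0$ there is a constant $c$ such that, for all small $\varepsilon$,*
$$\log\mathcal N(\varepsilon)\le(\Theta_++\delta)J(\varepsilon)+c\log(1/\varepsilon).\tag{21}$$
*If $\omega(0)>0$, then $\Theta_+$ may be halved.*

(ii) *If $\omega$ is non-Lipschitzian, then, with $\Theta_-\in\{\pi/2,\pi\}$ as in Proposition 8,*
$$\Theta_-\le\liminf_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{J(\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{J(\varepsilon)}\le\Theta_+.\tag{22}$$

*Proof.* Let $\delta\in(0,1)$ be arbitrary. Consider an admissible problem with $N$ fluctuations as in (4).

**Part (i) for $s<1$.** We compare the iterates with the regularization path, as in Bruck [16]. By Lemma 3, for $\tau>0$ there is a unique $z(\tau)\in C$ with
$$h(v)-h(z(\tau))+\tau\langle Gz(\tau),v-z(\tau)\rangle\ge0\qquad\forall v\in C.\tag{23}$$
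For $\tau>\tau'$, adding two such inequalities gives
$$(\tau-\tau')\langle Gz(\tau),z(\tau')-z(\tau)\rangle\ge m\tau'\|z(\tau')-z(\tau)\|^2.\tag{24}$$
With (C1) and (C2), this implies $\|z(\tau_{n+1})-z(\tau_n)\|\le c/n$.

Put $E_n=\|x_n-z(\tau_n)\|^2$ and $b=\min\{s,1-s\}$. Apply (9) with $v=z(\tau_n)$ and $\theta=2m$. By (23) and strong monotonicity, the bracket in (9) is nonpositive. Thus
$$E_{n+1}\le(1-2m\alpha_n)E_n+c\alpha_n^2+c/n\le(1-2m\alpha_n)E_n+c\alpha_nn^{-b}.$$
For large $n$ we have $(1-m\alpha_n)n^{-b}\le(n+1)^{-b}$. Induction therefore gives
$$\|x_n-z(\tau_n)\|^2\le cn^{-b}.\tag{25}$$

After discarding at most $c\varepsilon^{-2/b}$ initial fluctuations, we may assume that $z(\tau_{n_k})$ and $z(\tau_{n_k'})$ are at distance at least $(1-\delta)\varepsilon$. Let $U_k$ be independent random vectors, with $U_k$ equal to each of these two points with probability $1/2$. Put
$$z_k=\mathbb EU_k,\qquad w_k=\mathbb E\,GU_k,\qquad d_{jk}=\mathbb E\|U_j-U_k\|^2,\qquad\ell_k(v)=\mathbb E\langle GU_k,v-U_k\rangle.$$
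Each $U_k$ has variance at least $(1-\delta)^2\varepsilon^2/4$. Together with Jensen's inequality, this gives (10) with $a=(1-\delta)^2\varepsilon^2/2$ and a fixed $K_0$.

By (24), $\ell_k(z_l)\ge0$ for $k<l$. By strong monotonicity, $\ell_k(z_j)+\ell_j(z_k)\le-md_{jk}$ for $j\ne k$. Hence, for $j<k<l$,
$$\langle w_k,z_l-z_j\rangle=\ell_k(z_l)-\ell_k(z_j)\ge md_{jk}.$$
Since $\delta$ is arbitrary, Proposition 7 and Lemma 2(i) prove (21).

**Part (i) for $s=1$.** Estimate (25) is no longer available, so we construct the separating functionals from the iterates. We first show that
$$h(u_n)\le\frac cn,\qquad\sum_{i=n}^{2n}\|x_{i+1}-x_i\|\le c.\tag{26}$$

Define $v_1=u_1$ and $v_{n+1}=\beta_nv_n+(1-\beta_n)u_n\in C$. Then $x_{n+1}-v_{n+1}=\beta_n(x_n-v_n)-\alpha_ng_n$, so $\|x_n-v_n\|\le c/n$. The point $u_n$ minimizes $h+\|\cdot-x_n\|^2/(2r_n)$ on $C$. Comparing it with a point of $S$ gives $h(u_n)\le c$, and hence $h(v_n)\le c$. Comparing it with $v_n$ gives
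$$h(u_n)+\frac{\|x_n-u_n\|^2}{2K}\le h(v_n)+\frac c{n^2}.\tag{27}$$
By convexity,
$$h(v_{n+1})-h(v_n)\le(1-\beta_n)\big(h(u_n)-h(v_n)\big)\le-\frac{\|x_n-u_n\|^2}{2K^2}+\frac c{n^2}.\tag{28}$$

Summing (9) with $v\in S$ and $\theta=0$ yields $\sum_{i=n}^{2n}h(u_i)\le c$. The first inequality in (28) then yields $\sum_{i=n}^{2n}h(v_i)\le c$. So $h(v_i)\le c/n$ for some $i\in[n,2n]$. Summing (28) from this index onward and adjusting $c$, we get, for all $n$,
$$h(v_n)\le\frac cn,\qquad\sum_{i\ge n}\|x_i-u_i\|^2\le\frac cn.$$
Since $\|x_{i+1}-x_i\|\le\|x_i-u_i\|+c/i$, (26) follows from (27) and the Cauchy–Schwarz inequality.

Now put $\theta=2m/3$, $b=\min\{1,\theta/K\}$, and $\Lambda=\varepsilon^{-3/b}$. By (26), at most $c/\varepsilon$ of the indices $n_k$ lie in any interval $[n,2n]$. Keep only every $\lceil c\varepsilon^{-1}\log\Lambda\rceil$-th fluctuation, and renumber. We may then assume that
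$$n_1\ge\Lambda^2,\qquad n_{k+1}\ge\Lambda^2n_k'.\tag{29}$$
This thinning costs only an additive $c\log(1/\varepsilon)$ in the bound for $\log N$.

For $n\ge\Lambda^2$ put $n^-=\lceil n/\Lambda\rceil$ and
$$q_i=\theta\alpha_i\prod_{l=i+1}^{n-1}(1-\theta\alpha_l)\quad(n^-\le i<n),\qquad q_*=\prod_{l=n^-}^{n-1}(1-\theta\alpha_l).$$
For small $\varepsilon$ these numbers are positive and sum to $1$, and $q_*\le c\Lambda^{-b}$. Let $U^{(n)}$ equal $u_i$ with probability $q_i$, with the remaining mass $q_*$ placed at $u_{n^-}$. Iterating (9) from $n^-$ to $n$ and using $h\ge0$, we obtain for $v\in C$
$$\mathbb E\Big[\langle GU^{(n)},v-U^{(n)}\rangle+\frac m3\|U^{(n)}-v\|^2\Big]-\frac m3\|x_n-v\|^2\ge-c\big(\Lambda^{-b}+nh(v)\big).\tag{30}$$

Independently for each $k$, choose $n\in\{n_k,n_k'\}$ with equal probabilities and put $(X_k,U_k)=(x_n,U^{(n)})$. Define $z_k=\mathbb EU_k\in C$ and
$$\ell_k(v)=\mathbb E\Big[\langle GU_k,v-U_k\rangle+\frac m3\big(\|U_k-v\|^2-\|X_k-v\|^2\big)\Big],$$
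$$d_{jk}=\mathbb E\big[\|U_j-U_k\|^2+\|X_j-U_k\|^2+\|X_k-U_j\|^2\big].$$
The function $\ell_k$ is affine, with gradient $w_k=\mathbb E[GU_k+\theta(X_k-U_k)]$. Each $X_k$ has variance at least $\varepsilon^2/4$, and
$$(X_k-U_k)-(X_j-U_j)=(X_k-U_j)-(X_j-U_k)+2(U_j-U_k).$$
Hence (10) holds with $a=\varepsilon^2/2$ and a fixed $K_0$.

For $k<l$, (26) and (29) give $h(z_l)\le c\Lambda/n_l\le c/(\Lambda n_k')$. So $\ell_k(z_l)\ge-c\Lambda^{-b}=-c\varepsilon^3$ by (30). For $j\ne k$, independence and strong monotonicity give
$$\ell_k(z_j)+\ell_j(z_k)=\mathbb E\,\ell_k(U_j)+\mathbb E\,\ell_j(U_k)\le-\frac m3d_{jk}.$$
For $j<k<l$ and small $\varepsilon$, it follows that
$$\langle w_k,z_l-z_j\rangle\ge\frac m3d_{jk}-c\varepsilon^3\ge(1-\delta)\frac m3d_{jk}.$$
Proposition 7 now proves (21).

**Part (ii).** The upper bound follows from (i) and Lemma 2(ii). For the lower bound, take the data of Proposition 8 and any $x_1\in C$. For $\mathbf b\in[0,1]^{2N}$ put
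$$h_{\mathbf b}(x)=\frac12\sum_{j=1}^{2N}b_j^2\max\{0,\langle Gp_j,p_j-x\rangle\}^2.\tag{31}$$
This gives an admissible problem. The function $h_{\mathbf b}$ varies continuously with $\mathbf b$, uniformly on $C$. Hence each iterate $x_n$ is a continuous function of $\mathbf b$.

Suppose that $b_1,\dots,b_l>0$ and that the other weights vanish. By (17),
$$p_l\in S=\{x\in C:\langle Gp_j,x-p_j\rangle\ge0\text{ for all }j\le l\}.$$
The constraint with $j=l$ shows that $p_l$ solves (3). Thus $x_n\to p_l$ by Proposition 6.

Choose $\varepsilon'>0$ with $\|p_{2j}-p_{2j-1}\|\ge\varepsilon+2\varepsilon'$ for all $j$. Starting from $\mathbf b=0$, we make the weights positive one at a time. At stage $l$, take $b_l>0$ so small that the inequalities $\|x_{i_j}-p_j\|<\varepsilon'$, $j<l$, obtained at earlier stages remain true. Then take $i_l>i_{l-1}$ with $\|x_{i_l}-p_l\|<\varepsilon'$. After $2N$ stages the iterates have $N$ $\varepsilon$-fluctuations, and (17) completes the proof. ∎

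Evaluating (5) for particular moduli gives the following.

**Corollary 10.** *Assume (C1) and (C2), let $L>0$, and let $\varepsilon\to0$.*

(i) *If $\omega\equiv L$ and $s<1$, then*
$$\log\mathcal N(\varepsilon)\sim\frac{\pi\mu L}{\sqrt2\,m\,\varepsilon}.$$

(ii) *If $\omega(t)=Lt^\nu$ with $0<\nu<1$, then $\log\mathcal N(\varepsilon)$ has exact order $\varepsilon^{-(1-\nu)}$. More precisely, (22) holds with $\Theta_-=\pi/2$ and*
$$J(\varepsilon)\sim\frac{\mu L}{m(1-\nu)}\Big(\frac{\sqrt2}\varepsilon\Big)^{1-\nu}.$$

(iii) *If $\omega(t)=Lt\log(eR/t)$ for $t\le R$, $\omega(t)=LR$ for $t>R$, and $s<1$, then*
$$\log\mathcal N(\varepsilon)\sim\frac{\pi\mu L}{2m}\log^2\frac1\varepsilon.$$

(iv) *$\mathcal N(\varepsilon)$ is bounded by a power of $1/\varepsilon$ if and only if $\omega(t)=O(t)$.*

**Remark 11.** As in [4], Theorem 9 gives a rate of metastability. Given $g:\mathbb N\to\mathbb N$, put $n_0=1$ and $n_{k+1}=n_k+g(n_k)$. For some $k\le\mathcal N(\varepsilon)$, any two iterates with indices in $[n_k,n_k+g(n_k)]$ are at distance less than $\varepsilon$. In contrast to [6, 7], no Lipschitz constant of $F$ is involved.

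**Remark 12.** For $s<1$, superpolynomial growth requires an operator that is not a gradient. If $G=\nabla g$, then (24) gives
$$g(z(\tau'))-g(z(\tau))\ge\frac m2\|z(\tau')-z(\tau)\|^2\qquad(\tau>\tau').$$
The path therefore has at most $2MR/(m\varepsilon^2)$ $\varepsilon$-fluctuations. By (25), the iterates have polynomially many, whatever the modulus.

**Remark 13.** Theorem 9 determines the order of $\log\mathcal N(\varepsilon)$ for every non-Lipschitzian modulus. It does not identify the exact leading constant for Hölder exponents $0<\nu<1$, or for $s=1$. The lower bounds are worst-case statements: the examples, and their dimension, depend on $\varepsilon$.

## 4. Application

We now turn to the split feasibility problem of Censor and Elfving [17]. Given a bounded linear operator $B:H\to H_2$ between Hilbert spaces and a nonempty closed convex set $Q\subset H_2$, one seeks
$$x\in C\quad\text{with}\quad Bx\in Q.\tag{32}$$
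When (32) is consistent, its solutions are the minimizers on $C$ of
$$h(x)=\tfrac12\operatorname{dist}(Bx,Q)^2.\tag{33}$$
Tian and Huang [3] solved (32) by running (2) with this function. The worst case of Section 3 already occurs here, and no other continuous method avoids it.

Call a consistent problem (32), together with admissible data, *polyhedral* if both spaces are finite-dimensional, $C$ is a polytope, $F$ and $f$ are linear, and $Q=\mathbf q+\mathbb R^d_+$ for some $\mathbf q\in\mathbb R^d$.

**Theorem 14.** *Let $\omega$ be a non-Lipschitzian modulus.*

(i) *Assume (H1)–(H3), (C1), and (C2), and let (32) be consistent. Then the sequence given by (2) and (33) converges strongly to the solution of (32) selected by (3). It has at most $\exp((\Theta_++o(1))J(\varepsilon))$ $\varepsilon$-fluctuations, uniformly in the spaces, the sets, and $B$.*

(ii) *Consider any method that assigns to each polyhedral problem a sequence converging to the solution of (3). Suppose that each term of the sequence depends continuously on $(B,\mathbf q)$ when the other data are fixed. Then, for every small $\varepsilon$, there is a polyhedral problem on which the method has at least $\exp((\Theta_--o(1))J(\varepsilon))$ $\varepsilon$-fluctuations.*

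*Proof.* The function (33) is convex and continuous, so (i) follows from Proposition 6 and Theorem 9.

For (ii), take the data of Proposition 8 and put
$$Bx=\big(b_j\langle Gp_j,x\rangle\big)_{j=1}^{2N},\qquad\mathbf q=\big(b_j\langle Gp_j,p_j\rangle\big)_{j=1}^{2N}.$$
By (17), $p_{2N}$ solves (32) for every $\mathbf b\in[0,1]^{2N}$, so the problem is polyhedral. Its function (33) is exactly (31). The choice of weights in the proof of Theorem 9(ii) used only the continuity of each iterate in $\mathbf b$ and convergence to the solution of (3). It therefore applies to the given method. ∎
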